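\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\maxi}{\mathrm{Max}}
\newcommand{\stmax}{\mathrm{StMax}}
\newcommand{\pos}{\mathrm{Pos}}
\newcommand{\iso}{\mathrm{Iso}}
\newcommand{\inn}{\mathrm{inn}\,}
\newcommand{\inte}{\mathrm{int}\,}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[ABB theorems: density or nowhere density]{ABB theorems in reflexive spaces:\\ density or nowhere density}
\author{Claude}
\date{Autonomous unpublished manuscript}

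\begin{document}

\begin{abstract}
Let a reflexive Banach space be ordered by a closed convex cone with a base. We prove that the Arrow--Barankin--Blackwell theorem holds in norm for all weakly compact convex sets if and only if the cone has a bounded base. If it has none, every weakly compact convex set is a Hausdorff limit of convex bodies whose positive points are nowhere dense among the maximal ones. In fact, these bodies have a dense set of isolated maximal points, none of which is positive. In an arbitrary Banach space, we characterize the cones for which the theorem holds for all convex bodies. We also show that it holds for all cones with a base and all weakly compact convex sets exactly when the space has the Schur property.
\end{abstract}

\maketitle

\section{Introduction}

Consider a real Banach space $X$ ordered by a closed convex cone $P\neq\{0\}$, with dual cone $P^*$. We always suppose that $P$ has a base, which amounts to saying that the set
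$$\inn P^*=\bigl\{f\in X^*:\ f(p)>0\ \text{ for all } p\in P\setminus\{0\}\bigr\}$$
is nonempty. A point of a convex set $K$ is \emph{maximal} if no other point of $K$ dominates it, and \emph{positive} if it maximizes some $f\in\inn P^*$ over $K$. In economic terms, the former are the efficient allocations and the latter are those sustained by strictly positive prices. Arrow, Barankin and Blackwell \cite{ABB} proved that the positive points of a compact convex subset of $\R^n$, ordered by $\R^n_+$, are dense among its maximal points. Statements of this kind are called ABB theorems.

For weakly compact convex sets in infinite dimensions, density always holds in the weak topology \cite{Fu,GS}. It holds in norm if $P$ has a bounded base, by work of Jahn \cite{Jahn} and Petschke \cite{Pet}. Daniilidis, De Bernardi and Miglierina \cite{DDM} took up the question of how far this hypothesis is necessary, and showed that it cannot simply be omitted. For $X=\ell^2$ and $P=\ell^2_+$, they proved that the origin is an isolated maximal point of
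\begin{equation}\label{eq:DDM}
\bigl\{x\in \ell^2:\ \|x\|\le 1,\ \ x_1+x_n^2\le 0\ \text{ for all } n\ge2\bigr\}
\end{equation}
and is not positive \cite[Proposition~3.7]{DDM}. This is the closest earlier result that we know. It concerns one space, one cone and one point.

We show that a much stronger failure occurs in \emph{every} reflexive space, for \emph{every} cone without a bounded base. Arbitrarily near any weakly compact convex set there is a convex body in which the isolated, nonpositive maximal points are dense among all maximal points (Theorem~\ref{th:main}). The positive points of such a body are nowhere dense among the maximal ones. Neither separability nor a lattice structure is assumed. In particular, in reflexive spaces the converse of Petschke's theorem is true, and so is the converse of the result of \cite{DDM} that a bounded base makes all maximal points strictly maximal (Corollary~\ref{cor:reflexive}).

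We also obtain two characterizations without reflexivity. The first describes the cones for which norm density holds for all convex bodies (Theorem~\ref{th:bodies}). The second describes the spaces in which it holds for all cones and all weakly compact convex sets (Proposition~\ref{prop:Schur}).

From \eqref{eq:DDM} we borrow the idea of imposing infinitely many coordinate constraints, almost all of which are slack at every point but one. We first realize this idea for a general cone. We then use the resulting sets to cut small caps from a given body, and repeat the operation on the rims left by earlier cuts.

\section{Notation and preliminaries}

We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, and $B(x,\rho)$ and $U(x,\rho)$ for the closed and the open ball with center $x$ and radius $\rho$. Topological terms refer to the norm unless stated otherwise. A \emph{convex body} is a bounded closed convex set with nonempty interior. For a nonempty convex set $K$ we put
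\begin{align*}
\maxi(K,P)&=\bigl\{x\in K:\ K\cap(x+P)=\{x\}\bigr\},\\
\pos(K,P)&=\bigl\{x\in K:\ f(x)=\sup f(K)\text{ for some } f\in\inn P^*\bigr\}.
\end{align*}
A point $x\in K$ is \emph{strictly maximal}, written $x\in\stmax(K,P)$, if every sequence $(x_n)$ in $K$ with $d(x_n-x,P)\to0$ converges to $x$; see \cite{CM}. Positive points and strictly maximal points are maximal. We shall also use the sets
\begin{align*}
\iso(K,P)&=\bigl\{x:\ x\text{ is an isolated point of }\maxi(K,P)\bigr\}\setminus\pos(K,P),\\
P^*_0&=\bigl\{g\in P^*\setminus\{0\}:\ g(r)=0\text{ for some } r\in P\setminus\{0\}\bigr\}.
\end{align*}
No point of $\iso(K,P)$ lies in the closure of $\pos(K,P)$.

A vector $p$ is \emph{feasible} for $K$ at $x\in K$ if $x+sp\in K$ for some $s>0$, and hence for all small $s>0$. Maximality and positivity of $x$ depend only on the feasible vectors. They are therefore \emph{local} properties: two convex sets that coincide in an open set have the same maximal points and the same positive points there.

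The following conditions are known to be equivalent (see \cite{D}): $P$ has a bounded base; $\inf h(P\cap S_X)>0$ for some $h\in X^*$; $\inte P^*\ne\emptyset$; the origin is a point of weak-to-norm continuity of $P$.

The next statement collects \cite[Theorem~2.1, Corollary~2.4 and Theorem~3.2]{DDM}. Its density assertions go back to \cite{BS,Fu,GS,Jahn,Pet}. For recent sufficient conditions in the nonconvex case, see \cite{GM}.

\begin{theorem}[Known density results]\label{th:known}
Let $K$ be a nonempty weakly compact convex set. Then $\maxi(K,P)\neq\emptyset$, and the following hold.
\begin{enumerate}[\rm(i)]
\item $\pos(K,P)$ is weakly dense in $\maxi(K,P)$. It is norm dense if $K$ is norm compact.
\item Let $x\in\maxi(K,P)$. If $P$ has a bounded base, or if $x$ is a point of weak-to-norm continuity of $K$, then $x\in\stmax(K,P)\cap\overline{\pos(K,P)}$.
\end{enumerate}
\end{theorem}

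The following lemma is a variant of the usual approximation arguments (compare \cite{BS,BZ}), and we claim no novelty for it.

\begin{lemma}[Approximation of strict maxima]\label{lem:strict}
Let $K$ be a nonempty bounded closed convex set. If $P$ has a bounded base, or if $K$ is weakly compact, then $\stmax(K,P)\subset\overline{\pos(K,P)}$.
\end{lemma}

\begin{proof}
Suppose that $0\in\stmax(K,P)$. Fix $h\in\inn P^*$, chosen in the first case so that $h(p)\ge2\|p\|$ on $P$. The function $\phi_n=h-n\,d(\cdot,P)$ is concave and Lipschitz, and $\phi_n(0)=0$. There is $x_n\in K$ with $\phi_n(x_n)\ge0$ that maximizes $\phi_n-\gamma\|\cdot-x_n\|$ over $K$. Here $\gamma=1$ in the first case, by Ekeland's variational principle, and $\gamma=0$ in the second, by weak compactness. Since $d(x_n,P)\le\frac1n\sup h(K)$, strict maximality gives $x_n\to0$.

By the subdifferential sum rule, $x_n$ maximizes over $K$ a functional $h+\ell_n+e_n$, where $\|e_n\|\le\gamma$ and $\ell_n$ is a supergradient of $-n\,d(\cdot,P)$ at $x_n$. We have $d(x_n+p,P)\le d(x_n,P)$ for $p\in P$, so $\ell_n\in P^*$. Thus $h+\ell_n+e_n\in\inn P^*$ and $x_n\in\pos(K,P)$.
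\end{proof}

We use the Kadec--Pe{\l}czy\'nski selection principle in the following form (see \cite[Theorem~1.5.6]{AK}): if a sequence in $S_X$ has no subsequence converging weakly to a nonzero vector, then it has a basic subsequence. Recall also that the coordinate functionals of a normalized basic sequence are uniformly bounded on its closed span.

\begin{lemma}[Cones without a bounded base]\label{lem:cone}
Suppose that $X$ is reflexive and that $P$ has no bounded base. Then $P\cap S_X$ contains a weakly null basic sequence, and $P_0^*$ is dense in $P^*$.
\end{lemma}

\begin{proof}
Fix $f\in\inn P^*$. There are $p_k\in P\cap S_X$ with $f(p_k)\to0$. Every weak cluster point of $(p_k)$ lies in $P\cap\ker f=\{0\}$. So the sequence is weakly null, and it has a basic subsequence.

Since $\inte P^*=\emptyset$, the set $P^*$ is its own boundary. By the Bishop--Phelps theorem \cite{BP}, the support points of a closed convex subset of a Banach space are dense in its boundary. It thus suffices to show that each support point $g\ne0$ of $P^*$ belongs to $P_0^*$. By reflexivity there is $r\in X\setminus\{0\}$ with $g(r)=\min\{h(r):h\in P^*\}$. This minimum is $0$ because $P^*$ is a cone, and then $r\in P$ by the bipolar theorem.
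\end{proof}

\section{Main results}

This section has three parts. In the first we construct the cutting sets and determine when the ABB theorem holds for all convex bodies. The second contains the main theorem, on nowhere density. The third deals with weakly compact sets in nonreflexive spaces.

\subsection{Approximation of $\maxi(K,P)$ by $\pos(K,P)$ for convex bodies}

Our cutting sets are paraboloids, thickened along a sequence of positive directions.

\begin{proposition}[A set with a single, nonpositive maximal point]\label{prop:H}
Let $g\in P_0^*$, and let $(p_k)$ be a basic sequence in $P\cap S_X$ with
\begin{equation}\label{eq:sum}
\sum_{k\ge1}k\,g(p_k)\le\frac12 .
\end{equation}
Let $D\subset X$ be nonempty and bounded, and let $z\in X$ satisfy $\sup g(D)<g(z)$. Then there is a closed convex set $H\supset D$ such that
\begin{enumerate}[\rm(a)]
\item $z\in\maxi(H,P)\setminus\pos(H,P)$;
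\item if $x\in H\setminus\{z\}$, then $x+p_k\in H$ for all large $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $z=0$. For a small enough $\lambda>0$, the set $D$ lies in
$$Q=\bigl\{y\in X:\ \lambda\|y\|^2\le -g(y)\bigr\}.$$
Let $H$ be the closure of the set of all vectors
\begin{equation}\label{eq:rep}
x=y+\sum_k a_kp_k,\qquad y\in Q,\quad t=-g(y),\quad 0\le a_k\le kt,
\end{equation}
where only finitely many $a_k$ are nonzero. The constraints on $(y,(a_k))$ are convex, so $H$ is convex, and $Q\subset H$. By \eqref{eq:sum}, a vector of the form \eqref{eq:rep} satisfies
\begin{equation}\label{eq:t}
-t\le g(x)\le -t/2 .
\end{equation}
In particular, $g\le0$ on $H$.

Fix $x\in H$ and take $x^j\to x$ of the form \eqref{eq:rep}, with data $y^j$, $t_j$, $a^j_k$. The sequence $(t_j)$ is bounded by \eqref{eq:t}. Hence so are $(y^j)$ and $(x^j-y^j)$. Since $(p_k)$ is a normalized basic sequence, it follows that
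$$M:=\sup_{j,k}a_k^j<\infty .$$

Suppose that $g(x)=0$. Then $t_j\to0$, so $y^j\to0$ and $\sum_ka^j_kp_k\to x$. Thus $x$ lies in the closed span of $(p_k)$, and its $k$-th coordinate is $\lim_ja_k^j=0$ for every $k$. Hence $x=0$. We have shown that $g<0$ on $H\setminus\{0\}$, and so $H\cap P=\{0\}$.

Suppose now that $x\ne0$, and put $\tau=-g(x)/2>0$. By \eqref{eq:t}, $t_j\ge\tau$ for large $j$. For these $j$ and any $k\ge(M+1)/\tau$ we have $a_k^j+1\le kt_j$. Therefore $x^j+p_k$ is again of the form \eqref{eq:rep}. Letting $j\to\infty$ gives (b).

It remains to see that $0$ is not positive. Choose $r\in P\setminus\{0\}$ with $g(r)=0$, and $u\in X$ with $g(u)=1$. The vector $y_s=sr-s^{3/2}u$ belongs to $Q$ for small $s>0$, because $\|y_s\|^2=O(s^2)$ and $-g(y_s)=s^{3/2}$. If $f\in\inn P^*$, then $f(r)>0$, so $f(y_s)>0$ for small $s$. This proves (a).
\end{proof}

For convex bodies, this construction turns out to be the only obstruction to density.

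\begin{definition}[Property (W)]
The cone $P$ has \emph{property} (W) if, for every $g\in P_0^*$, every sequence $(p_k)$ in $P\cap S_X$ with $g(p_k)\to0$ has a subsequence converging weakly to a nonzero vector.
\end{definition}

\begin{theorem}[ABB theorem for convex bodies]\label{th:bodies}
In any Banach space $X$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $P$ has property {\rm(W)}.
\item $\maxi(K,P)\subset\overline{\pos(K,P)}$ for every convex body $K$.
\item The same inclusion holds for the unit ball of every equivalent norm.
\end{enumerate}
Suppose that these conditions fail. Then for every convex body $C$ with $0\in\inte C$ and every $\theta\in(0,1)$ there is a convex body $K$, symmetric if $C$ is, with $\theta C\subset K\subset C$ and $\iso(K,P)\ne\emptyset$.
\end{theorem}

\begin{proof}
Assume (i), and let $K$ be a convex body with $0\in\maxi(K,P)$. Then $P\cap\inte K=\emptyset$, so some $g\in P^*\setminus\{0\}$ satisfies $g\le0$ on $K$. If $g\in\inn P^*$, then $0$ is positive. We may thus suppose that $g\in P_0^*$.

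In this case $P$ has a bounded base. Indeed, fix $f\in\inn P^*$. If we had $\inf(f+g)(P\cap S_X)=0$, property (W) would give a nonzero vector in $P\cap\ker f$.

Moreover, $0$ is strictly maximal. Otherwise there are $x_n\in K$ and $q_n\in P$ with $\|x_n-q_n\|\to0$ and $\|q_n\|\to c>0$. Then
$$0\le g(q_n)\le g(q_n-x_n)\to0 .$$
By (W), a subsequence of $(q_n)$ converges weakly to some $q\ne0$. This vector lies in $K\cap P$, contradicting maximality. Lemma~\ref{lem:strict} now gives (ii).

Clearly (ii) implies (iii). To finish, we prove the last assertion under the assumption that (i) fails. Taking $C=B_X$ then shows that (iii) fails as well.

By the selection principle, there are $g\in P_0^*$ and a basic sequence in $P\cap S_X$ satisfying \eqref{eq:sum}. Put
$$m=\sup g(C)>0,\qquad D=\{y\in C:\ g(y)\le\theta m\}\supset\theta C.$$
Choose $z\in\inte C$ with $g(z)>\theta m$, and let $H$ be given by Proposition~\ref{prop:H}. The body $K=C\cap H$ contains $D$ and coincides with $H$ in $\inte C$. By locality, $z$ is its only maximal point in $\inte C$, and $z$ is not positive. So $z\in\iso(K,P)$.

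If $C$ is symmetric, then $-z\in\inte D\subset\inte K$. Hence the symmetric body $K\cap(-K)\supset\theta C$ coincides with $K$ near $z$, and we use it instead of $K$.
\end{proof}

\begin{example}
A bounded base does not imply (W): in $\ell^1$ with $P=\ell^1_+$, take $g=e_1^*$ and $p_k=e_{k+1}$. A weakly compact base does imply (W), but is not necessary for it. To see this, let $Y$ be a nonreflexive space with a locally uniformly rotund norm, and let $P=\{(t,y)\in\R\oplus_\infty Y:\ t\ge\|y\|\}$. Up to a positive factor, each $g\in P_0^*$ has the form $g(t,y)=t-y^*(y)$, where $y^*(y_0)=\|y^*\|=1$ for some $y_0\in S_Y$. Any sequence in $P\cap S_X$ on which $g$ tends to $0$ then converges to $(1,y_0)$.
\end{example}

\subsection{Nowhere density of $\pos(K,P)$ in $\maxi(K,P)$}

In a reflexive space, the cut made above can be confined to a small neighbourhood of a prescribed strongly exposed maximal point. Recall that $x\in K$ is \emph{strongly exposed} by $h\in X^*$ if $h(x)=\sup h(K)$ and every sequence $(y_n)$ in $K$ with $h(y_n)\to h(x)$ converges to $x$.

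\begin{lemma}[A small cut]\label{lem:cut}
Suppose that $X$ is reflexive and that $P$ has no bounded base. Let $(p_k)$ be a weakly null basic sequence in $P\cap S_X$, and let $I\subset\N$ be infinite. Let $x$ be a strongly exposed maximal point of a convex body $K$, and let $\rho>0$. Then there are a closed convex set $H\supset K\setminus U(x,\rho)$, a point $z\in U(x,\rho)\cap\inte K$ and an infinite set $J\subset I$ such that
\begin{enumerate}[\rm(a)]
\item $z\in\maxi(H,P)\setminus\pos(H,P)$;
\item if $y\in H\setminus\{z\}$, then $y+p_k\in H$ for all large $k\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ strongly expose $x$. For small $\eta>0$, the weakly compact convex set $D=\{y\in K:\ h(y)\le h(x)-\eta\}$ is nonempty and contains $K\setminus U(x,\rho)$. It misses $x+P$, because $x$ is maximal. Hence some $g\in X^*$ satisfies $\sup g(D)<\inf g(x+P)$. This forces $g\in P^*$ and
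$$\sup g(D)<g(x).$$
Since $D$ is bounded, the last inequality survives small perturbations of $g$. By Lemma~\ref{lem:cone} we may therefore assume that $g\in P_0^*$.

Choose $z\in\inte K$ with $g(z)>\sup g(D)$. Then $z\notin D$, so $z\in U(x,\rho)$. Since $g(p_k)\to0$, there is $J=\{k_1<k_2<\cdots\}\subset I$ with $\sum_j j\,g(p_{k_j})\le\frac12$. Now apply Proposition~\ref{prop:H} to the sequence $(p_{k_j})$.
\end{proof}

\begin{theorem}[Nowhere density of positive points]\label{th:main}
Let $X$ be reflexive, and suppose that $P$ has no bounded base. For every nonempty weakly compact convex set $A_0\subset X$ and every $\epsilon>0$, there is a convex body $K$ with
$$A_0\subset K\subset A_0+\epsilon B_X$$
such that $\iso(K,P)$ is dense in $\maxi(K,P)$. In particular, both $\pos(K,P)$ and $\stmax(K,P)$ are nowhere dense in $\maxi(K,P)$.
\end{theorem}

\begin{proof}
Fix a weakly null basic sequence $(p_k)$ in $P\cap S_X$, by Lemma~\ref{lem:cone}. We may assume that $0\in A_0$. Put $A=A_0+\frac\epsilon2B_X$.
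\smallskip

\noindent\emph{Step 1. There is a convex body $C\subset A_0+\epsilon B_X$ with $A\subset\inte C$, all of whose boundary points are strongly exposed.}

Let $\mu$ be the Minkowski functional of the body $A+\frac\epsilon2B_X=A_0+\epsilon B_X$. Since $A$ is bounded, $\sup\mu(A)<1$. By Troyanski's theorem \cite{T}, a reflexive space has an equivalent locally uniformly rotund norm $|\cdot|$. This means that $2|x|^2+2|y_n|^2-|x+y_n|^2\to0$ implies $y_n\to x$. Choose $\gamma>0$ so small that $F=\mu+\gamma|\cdot|^2$ is less than $1$ on $A$, and put $C=\{F\le1\}$.

Let $x\in\partial C$, so that $F(x)=1$, and let $h$ be a subgradient of $F$ at $x$. For $y\in C$, the convexity of $\mu$ and the subgradient inequality give
\begin{align*}
0\le\frac\gamma4\bigl(2|x|^2+2|y|^2-|x+y|^2\bigr)
&\le\frac{F(x)+F(y)}2-F\Bigl(\frac{x+y}2\Bigr)\\
&\le\frac{h(x)-h(y)}2 .
\end{align*}
Thus $h$ strongly exposes $x$ in $C$, and hence in every convex subset of $C$ that contains $x$.
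\smallskip

We shall cut $C$ infinitely many times. Where two cuts meet inside $C$, a point could become maximal although it is maximal for neither cutting set. To prevent this, we keep track of common feasible vectors. Call a pair $(L,Z)$ \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $L$ is closed and convex, and $A\subset L\subset C$.
\item[(A2)] $Z$ is a closed discrete subset of $X$, contained in $\inte C$ and in $\maxi(L,P)\setminus\pos(L,P)$.
\item[(A3)] For every $w\in X$ there are an open set $V_w\ni w$ and an infinite set $I_w\subset\N$ with the following property. If $y\in(V_w\cap L\cap\inte C)\setminus Z$, then $p_k$ is feasible for $L$ at $y$ for all large $k\in I_w$.
\end{enumerate}
In (A3), how large $k$ must be may depend on $y$. The pair $(C,\emptyset)$ is admissible, and every admissible pair satisfies
\begin{equation}\label{eq:inside}
\maxi(L,P)\cap\inte C=Z .
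\end{equation}

\noindent\emph{Step 2. If $(L,Z)$ is admissible and $\delta>0$, there is an admissible pair $(L',Z')$ with $L'\subset L$ and $Z\subset Z'$ such that}
\begin{align}
d(y,\partial C)&\le\delta&&\text{for all } y\in(L\setminus L')\cup(Z'\setminus Z),\label{eq:near}\\
d(y,Z')&\le2\delta&&\text{for all } y\in\maxi(L,P).\label{eq:net}
\end{align}

Let $N$ be a maximal $\delta$-separated subset of $\maxi(L,P)\cap\partial C$. The closed set $A\cup Z$ misses $\partial C$. So for each $x\in N$ we can choose $\rho_x\in(0,\delta/8]$ such that the ball $U_x=U(x,2\rho_x)$ lies in $V_x$ and misses $A\cup Z$. Apply Lemma~\ref{lem:cut} to $L$, $x$, $\rho_x$ and $I_x$, and call the resulting objects $H_x$, $z_x$ and $J_x$. Define
$$L'=L\cap\bigcap_{x\in N}H_x,\qquad Z'=Z\cup\{z_x:\ x\in N\}.$$
The balls $U_x$ are at mutual distance at least $\delta/2$. Hence the set $W=\bigcup_{x\in N}B(x,\rho_x)$ is closed, and $Z'$ is closed and discrete. Since $L\setminus H_x\subset U(x,\rho_x)$, we have
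\begin{equation}\label{eq:local}
L'\setminus W=L\setminus W,\qquad L'\cap U_x=L\cap H_x\cap U_x\quad(x\in N).
\end{equation}

Condition (A1) holds because $A$ misses $W$. For (A2), note that $L'$ coincides with $L$ near each point of $Z$. It also coincides with $H_x$ in $U_x\cap\inte L$, which is a neighbourhood of $z_x$ contained in $\inte C$. So (A2) follows by locality.

To check (A3) at a point $w\notin W$, use the sets $V_w\setminus W$ and $I_w$. At a point $w\in B(x,\rho_x)$ with $x\in N$, use $U_x$ and $J_x$. Indeed, let $y\in(U_x\cap L'\cap\inte C)\setminus Z'$. For all large $k\in J_x$, the vector $p_k$ is feasible for $L$ at $y$, because $U_x\subset V_x$ and $J_x\subset I_x$. It is also feasible for $H_x$ at $y$, by Lemma~\ref{lem:cut}(b). By \eqref{eq:local}, it is feasible for $L'$ at $y$.

The points in \eqref{eq:near} all lie in $W$, which proves that inequality. By \eqref{eq:inside}, a maximal point of $L$ lies in $Z$ or in $\partial C$. In the second case it is within $\delta$ of some $x\in N$, and so within $2\delta$ of $z_x$. This proves \eqref{eq:net}.
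\smallskip

\noindent\emph{Step 3. Passage to the limit.}

Start with $(K_0,Z_0)=(C,\emptyset)$, and obtain $(K_{n+1},Z_{n+1})$ from $(K_n,Z_n)$ by Step~2 with $\delta=2^{-n}$. Put
$$K=\bigcap_nK_n,\qquad Z_\infty=\bigcup_nZ_n .$$
Since $A\subset K\subset C$, the set $K$ is a convex body with the required inclusions.

By \eqref{eq:near}, each point of $\inte C$ has a neighbourhood in which $K$ coincides with $K_n$, and $Z_\infty$ with $Z_n$, for all large $n$. Locality, (A2) and \eqref{eq:inside} therefore give
\begin{equation}\label{eq:limit}
\maxi(K,P)\cap\inte C=Z_\infty\subset\iso(K,P).
\end{equation}

Now let $x\in\maxi(K,P)\cap\partial C$. Fix $f\in\inn P^*$, and let $x_n$ maximize $f$ over the nonempty weakly compact set $K_n\cap(x+P)$. Then $x_n\in\maxi(K_n,P)$, so $d(x_n,Z_\infty)\le2^{1-n}$ by \eqref{eq:net}. Every weak cluster point of $(x_n)$ lies in $K\cap(x+P)=\{x\}$. Hence $x_n\to x$ weakly. Since $x$ is strongly exposed in $C$, the convergence holds in norm. Thus $x\in\overline{Z_\infty}$.

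Together with \eqref{eq:limit}, this shows that $\iso(K,P)$ is dense in $\maxi(K,P)$. This dense set misses $\overline{\pos(K,P)}$, which contains $\stmax(K,P)$ by Lemma~\ref{lem:strict}. The last assertion follows.
\end{proof}

\begin{corollary}[Necessity of a bounded base]\label{cor:reflexive}
If $X$ is reflexive, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $P$ has a bounded base.
\item $\maxi(K,P)\subset\overline{\pos(K,P)}$ for every weakly compact convex set $K$.
\item The same inclusion holds for the unit ball of every equivalent norm.
\item For every convex body $K$, the set $\pos(K,P)$ is somewhere dense in $\maxi(K,P)$.
\item $\maxi(K,P)=\stmax(K,P)$ for every weakly compact convex set $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:known}, (i) implies the other conditions. If (i) fails, Theorem~\ref{th:main} rules out (ii), (iv) and (v). Moreover, $P$ then fails (W) by Lemma~\ref{lem:cone}, so Theorem~\ref{th:bodies} rules out (iii).
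\end{proof}

\begin{remark}
Theorem~\ref{th:known} sets two limits on Theorem~\ref{th:main}. First, the positive points of $K$, although nowhere dense in norm, remain weakly dense in $\maxi(K,P)$. Second, the bodies $C$ of Step~1 do satisfy the ABB theorem in norm, since strongly exposed points are points of weak-to-norm continuity. So the counterexamples are dense in the Hausdorff metric, but they contain no nonempty open set.
\end{remark}

\subsection{Weakly compact sets in nonreflexive spaces}

In a nonreflexive space, weakly compact sets have empty interior. Theorem~\ref{th:main} can still be applied inside a subspace. Recall that $X$ is an \emph{Asplund space} if its separable subspaces have separable duals. It has the \emph{point of continuity property} if every nonempty bounded weakly closed subset has a point of weak-to-norm continuity. Reflexive spaces and spaces with a separable bidual have both properties.

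\begin{corollary}[Nowhere density without reflexivity]\label{cor:nonreflexive}
Suppose that $P\cap S_X$ contains a weakly null sequence whose closed span is reflexive. Then there is a nonempty weakly compact convex set $K$ such that $\iso(K,P)$ is dense in $\maxi(K,P)$. The hypothesis holds in each of these cases:
\begin{enumerate}[\rm(i)]
\item $X$ is an Asplund space with the point of continuity property, and $P$ has no bounded base;
\item $X=\ell^\infty$ and $P=\ell^\infty_+$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Y$ be the closed span of the sequence. The cone $P\cap Y$ has a base but no bounded base, so Theorem~\ref{th:main} applies in $Y$. For $K\subset Y$ we have $\maxi(K,P)=\maxi(K,P\cap Y)$ and $\pos(K,P)\subset\pos(K,P\cap Y)$. This proves the first assertion.

In case (i), separation shows that $0$ lies in the closed convex hull of $P\cap S_X$, and hence of a countable subset of it. So there is a separable closed subspace $X_0$ such that $P\cap X_0$ has no bounded base. The origin is then not a point of weak-to-norm continuity of this cone. After normalizing a weakly null net, we find that $0$ is in the weak closure of $P\cap S_{X_0}$. Since $X_0^*$ is separable, $P\cap S_{X_0}$ contains a weakly null sequence $(p_k)$.

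Passing to a subsequence, we may assume that $(p_k)$ is basic and that $\sum_k|f(p_k)|<\infty$ for every $f$ in a countable dense subset of $X_0^*$. Then $(p_k)$ is shrinking. Rosenthal \cite{R} proved that every seminormalized basic sequence in a space with the point of continuity property has a boundedly complete subsequence. By James's theorem (see \cite[Section~3.2]{AK}), a shrinking and boundedly complete basic sequence spans a reflexive space.

In case (ii), let $(y_n)$ be dense in $\ell^2_+\cap B_{\ell^2}$, and put $Tx=(\langle x,y_n\rangle)_n$ for $x\in\ell^2$. Then $\|Tx\|_\infty=\max\{\|x^+\|_2,\|x^-\|_2\}$. So $T$ is a positive isomorphic embedding of $\ell^2$ into $\ell^\infty$, and $(Te_k)$ is the required sequence.
\end{proof}

If the cone is allowed to vary, we can say exactly which spaces contain a weakly compact counterexample. Recall that $X$ has the \emph{Schur property} if every weakly null sequence in $X$ is norm null.

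\begin{proposition}[Spaces in which no cone fails]\label{prop:Schur}
A Banach space $X$ has the Schur property if and only if $\maxi(K,P)\subset\overline{\pos(K,P)}$ for every closed convex cone $P$ with a base and every weakly compact convex set $K$.
\end{proposition}

\begin{proof}
In a Schur space, weakly compact sets are norm compact, so Theorem~\ref{th:known}(i) applies.

Suppose that $X$ fails the Schur property. Then it contains a normalized weakly null basic sequence, which we label $u,r,e_1,e_2,\dots$ Write the elements of its closed span $Y$ as $x=\alpha u+\beta r+\sum_ka_ke_k$. With $t_k=4^{-k}$, put
$$P=\bigl\{x\in Y:\ \beta\ge0,\ \ t_k^2|a_k|\le2\alpha\ \text{ for all }k\bigr\}.$$
This closed convex cone has a base, since any continuous linear extension of $\alpha+\beta$ to $X$ is strictly positive. The vectors $v_k=-t_k^2u+t_kr+e_k$ form a weakly null sequence, so the convex set
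$$K=\Bigl\{\sum_k\lambda_kv_k:\ \lambda_k\ge0,\ \sum_k\lambda_k\le1\Bigr\}$$
is weakly compact. We have $\alpha<0$ on $K\setminus\{0\}$, and hence $0\in\maxi(K,P)$.

Let $f\in\inn P^*$, normalized by $f(u)=1$, and put $b=f(r)>0$. Since $u\pm2t_k^{-2}e_k\in P$, we have $|f(e_k)|\le t_k^2/2$. Therefore
$$bt_k-\tfrac32t_k^2\le f(v_k)\le bt_k-\tfrac12t_k^2 .$$
The null sequence $(f(v_k))$ is eventually positive, so it has a positive maximum. Let $k$ be the first index where this maximum is attained. Then $t_k<2b$, so $t_{k+1}<b/2$. Consequently
$$f(v_{k+1})>\tfrac14\,bt_{k+1}=bt_{k+2}>f(v_l)\qquad\text{for all } l\ge k+2 .$$
Thus every maximizer of $f$ over $K$ lies on the segment $[v_k,v_{k+1}]$, where $\max\{a_k,a_{k+1}\}\ge\frac12$. The coordinate functionals are uniformly bounded, so $d\bigl(0,\pos(K,P)\bigr)>0$.
\end{proof}

\begin{remark}
Some hypothesis on $X$ is needed for the implication (ii)$\Rightarrow$(i) of Corollary~\ref{cor:reflexive}. For example, consider in the Schur space $\ell^1$ the cone $\{x:\ |x_n|\le nx_1\text{ for all }n\ge2\}$, which is used in $\ell^2$ in \cite[Proposition~3.3]{DDM}. It has a base. It has no bounded base, since it contains the vectors $\frac1ne_1\pm e_n$. Yet it satisfies (ii) by Proposition~\ref{prop:Schur}.

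We have not characterized the cones that satisfy (ii) in an arbitrary Banach space. In particular, our results do not decide whether (ii) holds for the lattice cone of $c_0$.
\end{remark}

\end{document}
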